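# Devroye's Bound for a Measurable Uniform Deviation Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_n$ be the uniform deviation of the empirical measure over a class $\mathcal A$ of Borel sets in $R^d$. Devroye proved the bound $P\{U_n>\varepsilon\}\le c\,s(\mathcal A,n^2)e^{-2n\varepsilon^2}$ under three measurability assumptions. Only one of them, that $U_n$ is measurable on the product space, is needed to state it. We show that ZFC, if consistent, does not decide whether this assumption suffices. It suffices for all classes of Vapnik–Chervonenkis dimension at most $v$ if there is a Sierpiński set of cardinality $\aleph_{v+1}$, and it does not if $2^{\aleph_0}\le\aleph_v$. Hence the least dimension of a counterexample can consistently be any positive integer, and it is also consistent that there is no counterexample.

*Key words and phrases:* Empirical measure, probability inequality, measurability, Sierpiński set, random reals.

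## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with law $\mu$, and let $\mu_n$ be their empirical measure. For a nonempty class $\mathcal A$ of Borel sets, put

$$U_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|.$$

Write $N_{\mathcal A}(x_1,\dots,x_n)$ for the number of traces of $\mathcal A$ on $\{x_1,\dots,x_n\}$, and $s(\mathcal A,n)$ for its maximum. The *dimension* of $\mathcal A$ is the supremum of the $v$ with $s(\mathcal A,v)=2^v$. In dimension $v$ one has $s(\mathcal A,n)\le(n+1)^v$ (Sauer [20]).

Throughout, the sample space is $R^{dn}$ with the completed measure $\mu^n$, and "random variable" refers to this space. Inner probability, outer probability and outer expectation are written $P_*$, $P^*$ and $E^*$.

Our starting point is the following sharpening of the inequality of Vapnik and Chervonenkis [23].

**THEOREM** (Devroye [8]). *Let $\mu'_m$ be the empirical measure of a second, independent sample. Assume that*

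$$\text{(i) } U_n,\qquad \text{(ii) } \sup_{\mathcal A}\mu_n(A),\qquad \text{(iii) } \sup_{\mathcal A}|\mu_n(A)-\mu'_m(A)|$$

*are random variables. Then, with $c(\varepsilon)=4e^{4\varepsilon+4\varepsilon^2}$,*

$$P\{U_n>\varepsilon\}\le c(\varepsilon)\,s(\mathcal A,n^2)\,e^{-2n\varepsilon^2},\tag{1.1}$$

*and, when the expectation is defined,*

$$P\{U_n>\varepsilon\}\le c(\varepsilon)\,E\{N_{\mathcal A}(X_1,\dots,X_{n^2})\}\,e^{-2n\varepsilon^2}.\tag{1.2}$$

We shall use this theorem only for measures of finite support, for which the assumptions are automatic.

Assumption (i) gives (1.1) its meaning, whereas (ii) and (iii) do not appear in the conclusion. Is (1.1) true whenever it makes sense? Let $\mathbf D(v)$ be the statement:

> For all $d,n,\varepsilon,\mu$, and all classes of Borel sets of dimension at most $v$, (1.1) holds whenever $U_n$ is a random variable.

In infinite dimension the right side of (1.1) exceeds one for $\varepsilon\le1$. The question is therefore whether $\mathbf D(v)$ holds for all $v$.

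The known positive results need additional regularity, such as the measurability of a two-sample event (Blumer *et al.* [6], Gupta [14]). On the negative side, the example of Durst and Dudley [10] refutes $\mathbf D(1)$ under the continuum hypothesis. Pestov [19] discusses this example under Martin's axiom and asks what can be done in ZFC.

Recently de Arruda Campos, Fernandes and Rodrigues [7] constructed in ZFC a Borel class of dimension one with a consistent learning rule that fails with outer probability one. Symmetric differences with their target set form a class with $P^*\{U_n=1\}=1$. So outer probability cannot be used in (1.1). This leaves our question open, because $U_n$ need not be a random variable in their example. We know of no earlier result showing that even $\mathbf D(1)$ is consistent.

A *Sierpiński set* is an uncountable subset of $[0,1]$ whose intersection with every Lebesgue null set is countable. We prove the following.

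**THEOREM 1.** *Suppose that there is a Sierpiński set of cardinality $\aleph_{v+1}$. Then, for every class of Borel sets of dimension at most $v$ and all $\mu,n,\varepsilon$,*

$$P_*\{U_n>\varepsilon\}\le c(\varepsilon)\,E^*\{N_{\mathcal A}(X_1,\dots,X_{n^2})\}\,e^{-2n\varepsilon^2}.\tag{1.3}$$

*In particular $\mathbf D(v)$ holds. If $U_n$ is a random variable, then also*

$$P\{U_n>\varepsilon\}\le\sup_\nu P_\nu\{U_n>\varepsilon\},\tag{1.4}$$

*where $\nu$ ranges over the probability measures of finite support, and on the right $\nu$ replaces $\mu$.*

By (1.4), every distribution-free tail bound for the class, for instance that of Talagrand [22], then holds under (i) alone. The cardinal in Theorem 1 cannot be lowered to $\aleph_v$, as the next theorem and the models in the Corollary show.

**THEOREM 2.** *If $2^{\aleph_0}\le\aleph_v$, there is a class of countable subsets of $R^d$, of dimension at most $v$, for which $U_n\equiv1$ for all $n$ and all nonatomic $\mu$. Thus $\mathbf D(v)$ fails.*

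**COROLLARY.** *If ZFC is consistent, then it remains so with either of the following statements added.*

(a) *For a given $k\ge1$, $\mathbf D(v)$ holds if and only if $v<k$.*

(b) *Bound (1.1) holds for every class of Borel sets whenever $U_n$ is a random variable.*

The undecidable statement has a form that involves no sampling at all. Moreover, if it fails, it fails in the strongest possible way.

**THEOREM 3.** *In ZFC the following are equivalent.*

(a) *$\mathbf D(v)$ holds for all $v$.*

(b) *For every finite-dimensional class of Borel subsets of $[0,1]$ and every $\varepsilon>0$, some finite set meets all members of Lebesgue measure greater than $\varepsilon$.*

(c) *No finite-dimensional class of Borel subsets of $[0,1]$ has $U_n\equiv1$ for all $n$ under Lebesgue measure.*

Bound (1.2) can be informative in infinite dimension too. It can consistently be freed from (ii) and (iii) in full generality.

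**THEOREM 4.** *After $\kappa\ge\aleph_\omega$ random reals are added to a model of ZFC, (1.3) holds for every class of Borel sets and all $\mu,n,\varepsilon$.*

The combinatorial ingredients are borrowed. The free set lemma is due to Kuratowski [17]. Bays *et al.* [3] and Ben-Neria, Kaplan and Peterzil [5] related the cardinals $\aleph_k$ to the dimension of families of small sets that cover all finite sets. The class in Theorem 2 is in substance theirs, and Lemma 5 is a measure version of [3, Proposition 3.3 and Remark 3.7]. The combination of the minimax theorem with dual sampling in Lemma 2 follows Moran and Yehudayoff [18]; for related approximation theorems in model theory see Gannon [13]. Cardinal hypotheses of our type occur in the Fubini theorems of Friedman [12] and Shipman [21], and the threshold $\aleph_\omega$ occurs for a different learning problem in Ben-David *et al.* [4]. The new part is the positive direction: Theorems 1 and 4 and the equivalence in Theorem 3.

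*Note.* Assumptions (i) and (ii) do not imply (iii). Let $\mu$ be Lebesgue measure on $[0,1]$, let $B=[0,\frac12]$, and let $W$ and its complement both have outer measure one. Consider the sets $B\triangle S$, where either $|S|\le1$, or $S$ consists of one point of $W\cap B$ and one point of $W\setminus B$. The two-point modifications do not affect (i) or (ii), which are therefore Borel functions for all $n$. Now take two samples of size two, with four distinct points and with exactly one point of each sample in $B$. Then (iii) equals $1$ if all four points lie in $W$, and $\frac12$ if none does. So (iii) is not measurable.

*Note.* A large continuum is not enough for $\mathbf D(1)$. Under Martin's axiom, $[0,1]$ is the union of an increasing chain of Borel null sets, and this chain has $U_n\equiv1$. We do not claim that the Sierpiński hypothesis is necessary. It does hold for every $v$ if Lebesgue measure has a countably additive extension to all subsets of $[0,1]$ (Fremlin [11, Section 544]).

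## 2. PROOF OF THEOREM 1

Instead of symmetrizing under $\mu$, we replace $\mu$ by a measure of finite support. All five lemmas of this section are theorems of ZFC.

Call $(\mathcal A,\mu)$ *approximable* if, for every $\eta>0$, every $m$, and every finite collection of bounded Borel functions $h$ on $R^{dm}$, there is a probability measure $\nu$ of finite support such that

$$\sup_{A\in\mathcal A}|\nu(A)-\mu(A)|\le\eta\tag{2.1}$$

and, for each $h$ in the collection,

$$\Big|\int h\,d\nu^m-\int h\,d\mu^m\Big|\le\eta.\tag{2.2}$$

**LEMMA 1.** *An approximable pair satisfies (1.3). It also satisfies (1.4) when $U_n$ is a random variable.*

*Proof.* Let $G\subseteq\{U_n>\varepsilon\}$ be a Borel set, and let $h$ be a Borel function on $R^{dn^2}$ with $N_{\mathcal A}\le h\le2^{n^2}$. Regard $I_G$ as a function of $n^2$ points. For $0<\eta<\varepsilon$, choose $\nu$ satisfying (2.1), and (2.2) for $h$ and $I_G$.

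By (2.1), every sample in $G$ has uniform deviation greater than $\varepsilon-\eta$ from $\nu$. Applying (1.2) to $\nu$, we get

$$\mu^n(G)-\eta\le P_\nu\{U_n>\varepsilon-\eta\}\le c(\varepsilon-\eta)\,e^{-2n(\varepsilon-\eta)^2}\Big(\int h\,d\mu^{n^2}+\eta\Big).$$

Let $\eta\downarrow0$ and optimize over $G$ and $h$. This gives (1.3).

If $U_n$ is a random variable, the first inequality with $\varepsilon+\eta$ in place of $\varepsilon$ gives

$$P\{U_n>\varepsilon+\eta\}-\eta\le\sup_\nu P_\nu\{U_n>\varepsilon\}.$$

Letting $\eta\downarrow0$ yields (1.4). ∎

We now identify the only possible obstruction to approximability in finite dimension. A set $W\subseteq R^d$, not necessarily measurable, is *exceptional* if there is a Borel set $B$ with the following property: for every finite $S\subseteq W$ and every $\delta>0$, some $A\in\mathcal A$ satisfies

$$S\subseteq A\triangle B,\qquad\mu(A\triangle B)<\delta.\tag{2.3}$$

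An exceptional set contains no atom of $\mu$. Consider the condition

**(C)** No Borel set of positive $\mu$-measure is covered by finitely many exceptional sets.

**LEMMA 2.** *Let $\mathcal A$ have finite dimension, and assume (C). Let $C$ be a Borel set with $\mu(C)>0$, and put $\lambda=\mu(\,\cdot\mid C)$. For every $\eta>0$ there is a probability measure $\nu$ on a finite subset of $C$ with $\sup_{\mathcal A}|\nu(A)-\lambda(A)|\le\eta$.*

*Proof.* Suppose not. Let $\mathcal A'$ consist of the members of $\mathcal A$ and their complements. It has finite dimension, say $w$.

Fix a nonempty finite set $F\subseteq C$. For each probability measure $\nu$ on $F$, some $A\in\mathcal A'$ has $\nu(A)-\lambda(A)>\eta$. By compactness of the simplex, finitely many sets $A$ suffice. The minimax theorem then gives a probability measure $Q$ on a finite subclass of $\mathcal A'$ such that

$$\int\big(I_A(x)-\lambda(A)\big)\,dQ(A)>\eta,\qquad x\in F.$$

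The dual class, consisting of the sets $\{A\in\mathcal A':x\in A\}$, has dimension less than $2^{w+1}$ (Assouad [1]). Draw $r$ sets independently from $Q$. Apply (1.1) to the dual class, and Chebyshev's inequality to the average of $\lambda(A)$, both with accuracy $\eta/4$. For an $r$ that depends only on $w$ and $\eta$, each of the two failure probabilities is less than $\frac12$. Hence there are $A_1^F,\dots,A_r^F\in\mathcal A'$ with

$$\frac1r\sum_{j=1}^r\big(I_{A_j^F}(x)-\lambda(A_j^F)\big)\ge\frac\eta2,\qquad x\in F.\tag{2.4}$$

Let $\mathcal U$ be an ultrafilter on the nonempty finite subsets of $C$ that contains $\{F:x\in F\}$ for every $x\in C$. We take two different limits of $A_j^F$ along $\mathcal U$.

The first is the pointwise limit

$$A_j^*=\big\{x:\{F:x\in A_j^F\}\in\mathcal U\big\},$$

which may be nonmeasurable.

The second is a limit in $L^1(\mu)$. A class of finite dimension is totally bounded in $L^1(\mu)$ (Dudley [9]); this fact concerns only finite subclasses and requires no further measurability. So there is a Borel set $B_j$ with $\lim_{\mathcal U}\mu(A_j^F\triangle B_j)=0$.

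The set $W_j=A_j^*\triangle B_j$ is exceptional. Indeed, let $S\subseteq W_j$ be finite and $\delta>0$. For $\mathcal U$-almost all $F$, the set $A_j^F$ agrees with $A_j^*$ on $S$ and is within $\delta$ of $B_j$. If $A_j^F\in\mathcal A$ for $\mathcal U$-almost all $F$, this is (2.3) with $B=B_j$. Otherwise the complement of $A_j^F$ belongs to $\mathcal A$ for $\mathcal U$-almost all $F$, and we take for $B$ the complement of $B_j$.

Passing to the limit in (2.4) gives

$$\frac1r\sum_{j=1}^r\big(I_{A_j^*}(x)-\lambda(B_j)\big)\ge\frac\eta2,\qquad x\in C.\tag{2.5}$$

On the other hand, the Borel function $g=r^{-1}\sum_j(I_{B_j}-\lambda(B_j))$ has $\lambda$-integral zero. Therefore $H=\{x\in C:g(x)\le0\}$ has positive measure. By (2.5), at each $x\in H$ we have $I_{A_j^*}(x)\ne I_{B_j}(x)$ for some $j$. Thus $H\subseteq W_1\cup\dots\cup W_r$, contrary to (C). ∎

**LEMMA 3.** *If $\mathcal A$ has finite dimension and (C) holds, then $(\mathcal A,\mu)$ is approximable.*

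*Proof.* First let $m=1$. Partition $R^d$ into finitely many Borel cells on which each of the given functions oscillates by at most $\eta$. For each cell $C$ of positive measure, take $\nu_C$ from Lemma 2. Then $\nu=\sum_C\mu(C)\nu_C$ satisfies (2.1) and (2.2).

For general $m$, let the given functions be bounded in absolute value by $K$. Use the case $m=1$ to choose $\nu_1,\dots,\nu_M$ successively. Each $\nu_t$ is to satisfy (2.1), and also

$$\Big|\int g\,d\nu_t-\int g\,d\mu\Big|\le\eta$$

for every $g$ obtained from one of the given functions by leaving one variable free and integrating each other variable against one of $\mu,\nu_1,\dots,\nu_{t-1}$. At each step there are finitely many such $g$, all bounded and Borel.

Suppose that $t_1,\dots,t_m$ are distinct. In $\int h\,d(\nu_{t_1}\times\dots\times\nu_{t_m})$, replace the factors by $\mu$ one at a time, in decreasing order of their indices. Each replacement changes the integral by at most $\eta$.

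At most a fraction $m^2/(2M)$ of all index tuples have a repetition. Hence $\nu=M^{-1}\sum_t\nu_t$ satisfies (2.1), and

$$\Big|\int h\,d\nu^m-\int h\,d\mu^m\Big|\le m\eta+\frac{Km^2}M.$$

Since $\eta$ and $M$ are arbitrary, the lemma follows. ∎

It remains to verify (C).

**LEMMA 4** (Kuratowski [17]). *Let $|Y|\ge\aleph_{v+1}$, and let $f$ assign a countable set to each subset of $Y$ with at most $v$ elements. Then there is $T\subseteq Y$ with $v+1$ elements such that $x\notin f(S)$ whenever $S\subset T$ and $x\in T\setminus S$.*

*Proof.* Take disjoint sets $Y_1,\dots,Y_{v+1}\subseteq Y$ with $|Y_i|=\aleph_i$. Choose $x_{v+1},\dots,x_1$ in this order. The point $x_i\in Y_i$ is chosen outside all $f(S)$ with $|S|\le v$ and

$$S\subseteq Y_1\cup\dots\cup Y_{i-1}\cup\{x_{i+1},\dots,x_{v+1}\}.$$

This excludes at most $\aleph_{i-1}$ points. Put $T=\{x_1,\dots,x_{v+1}\}$. ∎

**LEMMA 5.** *Let $\mathcal A$ have dimension at most $v$, and let $L$ meet every $\mu$-null Borel set in a countable set. Then $|L\cap W|\le\aleph_v$ for every exceptional set $W$.*

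*Proof.* Suppose that $Y=L\cap W$ has cardinality at least $\aleph_{v+1}$, and let $B$ be as in (2.3). For each $S\subseteq Y$ with $|S|\le v$ and each $k\ge1$, choose $A_{S,k}\in\mathcal A$ satisfying (2.3) with $\delta=2^{-k}$. By the Borel–Cantelli lemma and the property of $L$, the set

$$f(S)=Y\cap\limsup_{k\to\infty}\,(A_{S,k}\triangle B)$$

is countable. Take $T$ from Lemma 4.

If $S$ is a proper subset of $T$, then $(A_{S,k}\triangle B)\cap T=S$ for all large $k$. By (2.3), some $A\in\mathcal A$ also has $(A\triangle B)\cap T=T$. So the sets $A\triangle B$ have all $2^{v+1}$ traces on $T$, and hence so do the sets $A$. This contradicts the bound on the dimension. ∎

To finish the proof of Theorem 1, suppose that a Borel set $H$ of positive measure is covered by finitely many exceptional sets. Then $H$ contains no atom. Hence there is a Borel isomorphism

$$\varphi:H\to[0,1]\tag{2.6}$$

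that carries $\mu(\,\cdot\mid H)$ to Lebesgue measure (Kechris [15, Theorem 17.41]).

Let $L$ be the inverse image of a Sierpiński set of cardinality $\aleph_{v+1}$. By Lemma 5, $L$ is a finite union of sets of cardinality at most $\aleph_v$, which is impossible. Thus (C) holds, and Lemmas 3 and 1 apply. ∎

*Note.* Lemma 1 gives a dichotomy in ZFC for each pair $(\mathcal A,\mu)$, of any dimension: either (1.3) holds for all $n$ and $\varepsilon$, or $P_*\{U_n>\eta\}\to1$ for some $\eta>0$. Indeed, if the second alternative fails, then $\limsup_M P^*\{U_M\le\eta\}>0$ for every $\eta$. For $\nu=\mu_M$, (2.2) is a Borel event whose probability tends to one, by Chebyshev's inequality. For suitable $M$ it therefore meets $\{U_M\le\eta\}$, and the pair is approximable.

## 3. PROOFS OF THEOREMS 2 AND 3 AND THE COROLLARY

*Proof of Theorem 2.* We first recall the converse of Lemma 4. If $|Y|\le\aleph_v$, there is a map $f$ from the $v$-element subsets of $Y$ to countable subsets of $Y$ such that every $(v+1)$-element set $T$ contains a point $x$ with

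$$x\in f(T\setminus\{x\}).\tag{3.1}$$

For $v=0$, put $f(\emptyset)=Y$. For $v\ge1$, well-order $Y$ so that each $y$ has at most $\aleph_{v-1}$ predecessors. By induction, there is such a map $f_y$ on the $(v-1)$-element sets of predecessors of $y$. Define $f(S)=f_y(S\setminus\{y\})$, where $y=\max S$. Property (3.1) for $T$ follows from the same property of $f_{\max T}$ for $T\setminus\{\max T\}$.

Now take $Y=R^d$. Let $\mathcal A$ consist of the countable sets $A$ such that $f(S)\subseteq A$ for every $v$-element set $S\subseteq A$. If $T$ and $x$ are as in (3.1), no member of $\mathcal A$ has trace $T\setminus\{x\}$ on $T$. So the dimension is at most $v$.

Closing a finite set under $f$ produces a member of $\mathcal A$. Thus every sample lies in a countable member, and $U_n\equiv1$ when $\mu$ is nonatomic. For fixed $\varepsilon<1$, however, the right side of (1.1) tends to zero. ∎

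*Proof of the Corollary.* Add $\kappa>\aleph_0$ random reals to a model of the generalized continuum hypothesis. Cardinals are preserved, and the added reals form a Sierpiński set of cardinality $\kappa$ (see [2, 16]). Uncountable subsets of a Sierpiński set are Sierpiński sets.

For $\kappa=\aleph_k$, the continuum of the extension is $\aleph_k$, so Theorems 1 and 2 give (a). For $\kappa=\aleph_{\omega+1}$, Theorem 1 applies to every $v$ and gives (b). ∎

*Proof of Theorem 3.* Suppose first that (C) holds for every class of finite dimension and every $\mu$. Lemmas 3 and 1 give (a), which implies (c). Statement (b) holds because the support of a measure satisfying (2.1) meets every $A\in\mathcal A$ with $\mu(A)>\eta$.

Suppose next that (C) fails for some class $\mathcal A$ of finite dimension and some $\mu$. Let $H\subseteq W_1\cup\dots\cup W_r$, where $\mu(H)>0$ and $W_j$ satisfies (2.3) with $B=B_j$. With $\varphi$ as in (2.6), put

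$$\mathcal C=\Big\{\varphi\Big(H\cap\bigcup_{j=1}^r(A_j\triangle B_j)\Big):A_1,\dots,A_r\in\mathcal A\Big\}.$$

This is a class of Borel subsets of $[0,1]$. It has finite dimension because $s(\mathcal C,n)\le s(\mathcal A,n)^r$.

By (2.3), every finite subset of $[0,1]$ lies in members of $\mathcal C$ of arbitrarily small Lebesgue measure. Hence $U_n\equiv1$ for $\mathcal C$, and both (c) and (a) fail. The complements of the members of $\mathcal C$ violate (b) with $\varepsilon=\frac12$. ∎

## 4. PROOF OF THEOREM 4

The forcing is the measure algebra of $[0,1]^\kappa$ with the product of Lebesgue measures. It preserves cardinals. We use three further standard facts [2, 16].

1. Every real of the extension lies in an intermediate model generated by countably many coordinates. The extension is obtained from that model by adding $\kappa$ random reals.
2. A statement with parameters in the ground model that holds in the extension is forced by every condition.
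3. A name for a Borel set is represented by a random set $A(\omega)$, where $I_{A(\omega)}(x)$ is a Borel function of $x$ and of countably many coordinates of $\omega$. A Borel relation among finitely many such names and coordinates is forced by every condition exactly when it holds for almost all $\omega$.

Suppose that (1.3) fails in the extension. Then there are a Borel set $G\subseteq\{U_n>\varepsilon\}$ and a Borel function $h$ with $N_{\mathcal A}\le h\le2^{n^2}$ such that

$$\mu^n(G)>c(\varepsilon)\,e^{-2n\varepsilon^2}\int h\,d\mu^{n^2}.\tag{4.1}$$

By fact 1, we may assume that $\varepsilon,\mu,G,h$ are coded in the ground model, where (4.1) then also holds. By fact 2, we may fix a name for $\mathcal A$ such that every condition forces $G\subseteq\{U_n>\varepsilon\}$ and $N_{\mathcal A}\le h$. From now on we work in the ground model.

Apply to each coordinate $\omega_\alpha$ a fixed Borel map carrying Lebesgue measure to $\mu$. This gives independent vectors $\xi_\alpha$, $\alpha<\kappa$, with law $\mu$.

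For each $n$-tuple $t$ of distinct indices, let $\xi_t$ be the corresponding sample and $\mu_t$ its empirical measure. Choose a name $A_t$ for a member of $\mathcal A$ such that every condition forces

$$\xi_t\in G\ \Longrightarrow\ |\mu_t(A_t)-\mu(A_t)|>\varepsilon.\tag{4.2}$$

By fact 3, we may regard $A_t$ as a random set that depends on a countable set $J_t$ of coordinates.

Fix $M>n$ and $0<\eta<\varepsilon$. Apply Lemma 4 with $Y=\kappa$ and $v=M-1$, letting $f(S)$ be the union of the $J_t$ over all tuples $t$ drawn from $S$. We obtain a set $T$ of $M$ indices such that, for every $t$ drawn from $T$, the set $J_t$ contains no index of $T$ outside $t$.

Let $\nu$ be the empirical measure of the $\xi_\alpha$, $\alpha\in T$. Let $\mathcal A_\omega$ be the finite class of the sets $A_t(\omega)$ with $t$ drawn from $T$. By fact 3, almost surely (4.2) holds for all these $t$, and $N_{\mathcal A_\omega}\le h$ on all $n^2$-tuples from the support of $\nu$.

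The set $A_t$ is independent of the $M-n$ vectors $\xi_\alpha$ with $\alpha\in T$ outside $t$. Therefore

$$E|\nu(A_t)-\mu(A_t)|\le\frac nM+\frac1{2\sqrt M}=:\delta_M.$$

If $\xi_t\in G$ and $|\nu(A_t)-\mu(A_t)|\le\eta$, then the sample $\xi_t$ deviates from $\nu$ by more than $\varepsilon-\eta$ on $\mathcal A_\omega$. By Markov's inequality, this happens with probability at least $\mu^n(G)-\delta_M/\eta$.

Apply (1.2) to $\mathcal A_\omega$ and $\nu$, and take expectations over $\omega$. We obtain

$$\frac{M(M-1)\cdots(M-n+1)}{M^n}\Big(\mu^n(G)-\frac{\delta_M}\eta\Big)\le c(\varepsilon-\eta)\,e^{-2n(\varepsilon-\eta)^2}\,E\int h\,d\nu^{n^2}.$$

As $M\to\infty$, the last expectation tends to $\int h\,d\mu^{n^2}$, because the fraction of index tuples with a repetition tends to zero. Letting $M\to\infty$ and then $\eta\downarrow0$ contradicts (4.1). ∎
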